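# Randomizing Social Networks: the Hardness of Preserving Two Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The owner of a social network can hide its links by releasing another graph in which every individual has the same degree. Ying and Wu proposed to keep such a release useful by preserving two eigenvalues, the spectral radius $\lambda_1$ and the algebraic connectivity $\mu_2$. We prove that this task is intractable in the worst case, even with almost linear error.

For every fixed $\varepsilon>0$, it is NP-hard to distinguish two kinds of connected $n$-vertex graphs of edge density $1/2+o(1)$. In the first kind, a fraction $1/2-o(1)$ of the edges can be replaced while the degrees and $\mu_2$ are kept exactly and $\lambda_1$ moves by $o(1)$. In the second kind, every degree preserving release that keeps both eigenvalues within $n^{1-\varepsilon}$ discloses a fraction $1-o(1)$ of the true edges. The same error gap holds for generating a graph with prescribed degrees, $\lambda_1$ and $\mu_2$. The exponent is sharp, since with error $\delta n$ a constant fraction of the best possible protection can be reached efficiently in expectation.

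## 1 Introduction

The links of a social network are often confidential, while its global structure is of public interest. A common compromise is to rewire the network before publishing it. Ying and Wu [16] studied two strategies that keep the degree of every vertex.

- *Rand Switch* exchanges the endpoints of randomly chosen pairs of edges. It creates many false edges, but it erases global structure.
- *Spctr Switch* selects the exchanges so that the largest adjacency eigenvalue $\lambda_1$ and the second Laplacian eigenvalue $\mu_2$ stay near their original values.

They measured protection through the proportion of false edges, and they argued heuristically that the second strategy protects links about as well as the first. They left open both the spectral error and the privacy of spectrum preserving strategies. Later work developed further methods for generating graphs with prescribed spectral features [1, 13, 17].

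These works lead to a basic question. If a network can be thoroughly randomized without disturbing $\lambda_1$ and $\mu_2$, can such a randomization be found efficiently? Degrees alone are no obstacle, since the switch chain mixes in polynomial time for every degree sequence [10]. It is natural to expect that two further numerical constraints, imposed only approximately, are also harmless. We show that they are not.

The closest hardness results concern different problems. It is NP-hard to add a given number of edges so as to maximize $\mu_2$ [9], and to delete a given number so as to minimize $\lambda_1$ [14]. There the instance is carried by a host graph, which a degree preserving release is free to discard. It is NP-hard to decide whether a whole list of numbers is the spectrum of a nonnegative matrix [3]. Degree sequence problems with further constraints at every vertex can also be hard [5]. We know of no earlier hardness result for the problem of [16]. Differentially private spectral approximation [6] addresses another question, as it neither keeps the degrees nor requires many false edges.

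### 1.1 Contribution

This paper proves the following for every fixed $\varepsilon>0$.

- It is NP-hard to replace more than a polynomially small fraction of the edges while keeping the degrees exactly and $\lambda_1,\mu_2$ within $n^{1-\varepsilon}$. This holds even if almost half of the edges can be replaced with error $o(1)$.
- Given a degree sequence and targets for $\lambda_1$ and $\mu_2$, it is NP-hard to tell whether the targets can be met within $o(1)$ or one of them must be missed by $n^{1-\varepsilon}$.
- When the error may be linear in $n$, a simple randomized algorithm reaches a constant fraction of the optimal protection. So the exponent $1$ is the threshold.

These are worst case statements, and our hard networks are dense.

### 1.2 Organization

Section 2 fixes notation and states the main results. Section 3 encodes a Boolean formula as a problem of splitting a degree sequence in two. Section 4 builds the hard networks and computes their eigenvalues. Section 5 analyzes their privacy and completes the proofs. Section 6 concludes. Two lemmas are proved in the Appendix.

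## 2 Graph Characteristics

### 2.1 Notation

Graphs are simple and undirected, with $n$ labeled vertices and $m$ edges. We write $\lambda_1$ for the largest eigenvalue of the adjacency matrix and $\mu_2$ for the second smallest eigenvalue of the Laplacian matrix.

A *rewiring* of $G$ is a graph $H$ on the same vertices in which each vertex has the same degree as in $G$. Its spectral error and its proportion of false edges are

$$\mathrm{err}(G,H)=\max\{|\lambda_1(H)-\lambda_1(G)|,\ |\mu_2(H)-\mu_2(G)|\},\qquad \varphi(G,H)=\frac{|E(H)\setminus E(G)|}{m}.$$

At edge density $1/2$, a uniformly random graph unrelated to $G$ has $\varphi\approx1/2$. This value corresponds to full relative protection in the sense of [16].

### 2.2 Utility vs. Privacy

RESULT 1. *For every fixed $\varepsilon\in(0,1)$ there is $c>0$ such that the following two cases are NP-hard to distinguish, for connected graphs $G$ of edge density $1/2+o(1)$.*

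- *(Yes) There is a random rewiring $H$ of $G$ whose every outcome satisfies*
$$\mu_2(H)=\mu_2(G),\qquad |\lambda_1(H)-\lambda_1(G)|\le n^{-c},\qquad \varphi(G,H)\ge\tfrac12-n^{-c}.$$
*Moreover, outside a fixed set of at most $n^{1-c}$ vertices, each pair is adjacent in $H$ with probability $1/2\pm n^{-c}$.*
- *(No) Every rewiring $H$ with $\mathrm{err}(G,H)\le n^{1-\varepsilon}$ has $\varphi(G,H)\le n^{-c}$.*

RESULT 2. *For every fixed $\varepsilon\in(0,1)$ there is $c>0$ such that, given a graphical degree sequence of length $n$ and a rational $\lambda^*$, the following two cases are NP-hard to distinguish.*

- *(Yes) Some realization has $\mu_2=1$ and $|\lambda_1-\lambda^*|\le n^{-c}$.*
- *(No) Every realization has $|\mu_2-1|>n^{1-\varepsilon}$ or $|\lambda_1-\lambda^*|>n^{1-\varepsilon}$.*

The reason why two eigenvalues suffice is as follows. In our networks all degrees but one are close to $n/2$. A small $\mu_2$ then forces two nearly complete communities, and $\lambda_1$ determines how many edges are missing from the denser one. A rewiring must therefore split a multiset of missing degrees into two nearly graphical parts with prescribed sums.

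Each part must satisfy inequalities that compare its large entries with its small entries. We arrange that the two parts compare different pairs of entries. The two families of inequalities then interlock into a long circuit. The idea of passing information through staircase shaped matrices by such inequalities goes back to Chrobak and Dürr [4] in discrete tomography.

## 3 Encoding a Formula

### 3.1 Ladders

A *ladder* starts from a list containing one wire, the *source*. It applies operations from Table 1, each replacing one wire or two adjacent wires by new ones. It ends with one wire, the *sink*. A *valuation* gives each wire an integer so that all constraints hold. Its *rise* is the value of the sink minus the value of the source.

Table 1: Operations of a ladder

| Operation | Replacement | Constraint |
|---|---|---|
| shift by $\pm1$ | $u\to v$ | $v\ge u\pm1$ |
| copy | $u\to(v,w)$ | $\min(v,w)\ge u$ |
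| choice | $u\to(v,w)$ | $\max(v,w)\ge u$ |
| join | $(u,v)\to w$ | $w\ge\max(u,v)$ |
| meet | $(u,v)\to w$ | $w\ge\min(u,v)$ |

THEOREM 1. *Planar Monotone 3-SAT [2]. Satisfiability is NP-complete for formulas given with the following drawing. The variables are disjoint intervals on a line. Each clause has at most three literals, all positive or all negative. Positive and negative clauses lie on opposite sides of the line, and they are joined to their variables by legs, with no crossings.*

We fix such a formula $\Phi$.

LEMMA 3.1. *One can construct in polynomial time a ladder with $T$ operations and a valuation of rise $1$. If $\Phi$ is satisfiable, there is also a valuation of rise $0$. Both have source $0$ and values in $[-T,T]$. If $\Phi$ is unsatisfiable, every valuation has rise at least $1$.*

PROOF. Put the negative clauses on the left and the positive ones on the right. On each side, order the legs along the line. The clauses of a side form a noncrossing partition of its legs.

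For each variable we add two auxiliary clauses. The left one has two consecutive legs $e,e'$, placed just before the negative legs of the variable. The right one has two consecutive legs $f,f'$, placed just after its positive legs. The partitions remain noncrossing. We declare the following *conflicts*, in this order:

- $e$ with each positive leg of the variable;
- $e'$ with $f$;
- each negative leg of the variable with $f'$.

Then $\Phi$ is satisfiable exactly when some conflict-free set of legs meets every clause. Indeed, such a set cannot contain both a positive and a negative leg of a variable, since it would then contain $e'$ and $f$. Conversely, given a satisfying assignment, take the legs of true literals, together with $e',f'$ for true variables and $e,f$ for false ones.

Our list consists of a central wire $w$ and a stack of wires on each side, with the tops next to $w$. We use three procedures.

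- *Push a clause.* Copy $w$. Shift the copy on the side of the clause by $+1$, and split it by choices into one wire per leg, with the first leg on top.
- *Pop.* Shift the top wire of a stack by $-1$ and join it with $w$.
- *Test.* Copy $w$ and both tops $u,v$. Join the inner copy of each top with the adjacent copy of $w$, and apply a meet to the two results. The new central wire is at least $\max\{w,\min(u,v)\}$, and it can equal this value.

On each side we visit the legs in order. We push a clause when its first leg is reached, and we pop each leg when we leave it. Since the partition is noncrossing, the current leg is always on top. The list of conflicts is monotone in both orders, so we can test each conflict while both its legs are current. At the end only the central wire remains.

The central wire never decreases. Suppose that it starts at a value at least $0$ and ends at a value at most $0$. Then it is always $0$, and the legs created with value at least $1$ form a conflict-free set meeting every clause. Conversely, given such a set, give its legs value $1$ and the other legs value $0$. All central wires can then be $0$.

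Finally, we begin the ladder by copying the source. One copy is the first central wire. The other is shifted by $+1$, and the sink is its meet with the last central wire. A valuation of rise at most $0$ now exists exactly when $\Phi$ is satisfiable. For a valuation of rise $1$, treat each choice as a copy, give each wire its least allowed value, and set the sink to $1$. ∎

### 3.2 Two Staircases

Let $k\ge8$ be even and let $L$ be a multiple of $k$. We use *row positions* $0=\kappa_0<\dots<\kappa_L=K$ and *column positions* $0=z_0<\dots<z_{L+1}=\Theta$, whose spacing is chosen below. Writing $(i,j)$ for the point $(\kappa_i,z_j)$, define two monotone paths:

$$\begin{aligned}
\Pi_1:&\ (0,0),(1,0),\dots,(k,0),\ (k,1),(k+1,1),(k+1,2),\dots,(L,L-k),\ (L,L-k+1),\dots,(L,L+1),\\
\Pi_2:&\ (0,0),(0,1),(1,1),(1,2),\dots,(L,L),(L,L+1).
\end{aligned}$$

Both alternate horizontal and vertical *steps*, except that $\Pi_1$ begins and ends with a straight run.

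Regard the positions as nodes of a directed graph. A point $(i,j)$ of $\Pi_1$ is an arc $z_j\to\kappa_i$, and a point $(i,j)$ of $\Pi_2$ is an arc $\kappa_i\to z_j$. For $0\le i<k$, place $\kappa_{ak+i}$ in layer $2a$ at abscissa $i$, and $z_{ak+i}$ in layer $2a+1$ at abscissa $i-\frac12$. Away from the borders, each node has arcs to the two nearest nodes of the next layer.

**Drawing the ladder.** We draw the wires as node-disjoint directed paths, in their list order. An operation consists of arcs from the last nodes of its inputs to the first nodes of its outputs. The source begins with $\kappa_0\to z_1$, and the sink ends with $z_{L-k}\to\kappa_L$.

We keep the operations at least four layers from each other and from the first and last layers of the drawing. We also keep them at horizontal distance at least three from the borders and from uninvolved wires. A wire can move left, move right, or wait by alternating. Hence $k=O(T)$ and $O(T)$ layers per operation suffice, and $L=O(T^3)$.

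**Gates.** We call each choice and each meet a *gate*. Its two arcs share a node $p$, and their other ends are consecutive positions $u<u'$. Let $p^-,p^+$ be the positions just before and after $p$. They lie on no wire. Up to the order of coordinates, one of the two paths contains the consecutive points

$$(p^-,u),\quad(p,u),\quad(p,u'),\quad(p^+,u').\tag{3.1}$$

**Spacing.** Put

$$h=2T,\qquad \Lambda=2(T+h^2),\qquad q=q_0L\Lambda,\qquad M=q^6,$$

where $q_0$ is a sufficiently large integer constant. Note that $h$ divides $q$. All constants in $O(\cdot)$ are independent of $\Phi$ and $q_0$.

For each gate, the three intervals $[p^-,p]$, $[p,p^+]$ and $[u,u']$ are *short*, of length $h$. All other intervals between consecutive positions are *long*, of length $M$. Since the gates are separated, two consecutive steps of a path are both short only inside a pattern (3.1). No three consecutive intervals on an axis are short, and the first and last intervals on each axis are long.

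### 3.3 Profiles

A *profile* is a function on $[0,K]\times[0,\Theta]$ of the form

$$s(\kappa,z)=F(\kappa)-C(z)-\kappa(\Theta-z),\qquad C(0)=0,$$

where $F$ and $C$ are continuous and linear between consecutive positions. In Section 4, $F$ and $C$ will describe the two degree sequences of a bipartite graph, and $s$ will be the slack in its Gale–Ryser inequalities.

Suppose that $s$ increases by $\Delta$ along a step of length $\ell$. Then

$$F'=\Theta-z+\Delta/\ell\ \text{ on a horizontal step at }z,\qquad C'=\kappa-\Delta/\ell\ \text{ on a vertical step at }\kappa.\tag{3.2}$$

So the values of a profile at the points of $\Pi_\sigma$ can be prescribed freely, and they determine it. By (3.2), the profile that vanishes on $\Pi_\sigma$ is $-D_\sigma$. Here $D_\sigma(\kappa,z)\ge0$ is the area enclosed by $\Pi_\sigma$ and the horizontal and vertical segments from $(\kappa,z)$ to $\Pi_\sigma$.

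For $\sigma=1,2$, the *reference profile* $s^0_\sigma$, with parts $F^0_\sigma,C^0_\sigma$, takes the weights of Table 2 on $\Pi_\sigma$.

Table 2: Weights of the arcs

| Arc (point of a path) | Weight |
|---|---|
| shift by $\pm1$ | $\mp1$ |
| any other arc of a wire or an operation | $0$ |
| the two outer points of a pattern (3.1) | $0$ |
| $(i,0)$ on $\Pi_1$ for $i\le k$, and $(0,0)$ on $\Pi_2$ | $1$ |
| $(L,j)$ on $\Pi_1$ for $j\ge L-k$, and $(L,L+1)$ on $\Pi_2$ | $0$ |
| every remaining arc | $\Lambda$ |

The function $s^0_\sigma+D_\sigma$ is a function of $\kappa$ plus a function of $z$. Each of the $2L+1$ steps contributes at most $2\Lambda$ to their total variation. Hence

$$|s^0_\sigma+D_\sigma|\le 7q\quad\text{everywhere}.\tag{3.3}$$

A *splitting* is a pair of profiles with $s_1+s_2=s_1^0+s_2^0$. It is described by a real function $x$ on the nodes, with $x(z_0)=0$:

$$F_1=F_1^0+x(\kappa),\quad C_1=C_1^0+x(z),\qquad F_2=F_2^0-x(\kappa),\quad C_2=C_2^0-x(z).$$

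At every arc of $\Pi_\sigma$ we then have

$$s_\sigma=\text{weight}+x(\text{head})-x(\text{tail}).\tag{3.4}$$

We call a profile *admissible* if

- $F$ is concave and nondecreasing, and $C$ is convex and nondecreasing;
- $F(K)=C(\Theta)$;
- $s\ge0$ along some monotone path from $(0,0)$ to $(K,\Theta)$.

The next two lemmas, proved in the Appendix, say that splittings simulate the ladder.

LEMMA 3.2. *Take a valuation from Lemma 3.1, of rise $\rho\in\{0,1\}$. From it one can compute integers $x^0(p)$, with $x^0(\kappa_0)=0$ and $x^0(\kappa_L)=\rho$, such that the following holds. For every $\xi\in[-1,1]$, the splitting with $x(p)=x^0(p)+\xi$ for all $p\ne z_0$ consists of two admissible profiles. Their slopes satisfy $F'\le\Theta+1$ and $C'\le K+1$.*

LEMMA 3.3. *Let $\Phi$ be unsatisfiable and let $\eta=O(q^{-2})$. Suppose that a splitting has $|x(\kappa_L)|\le3$ and that, for $\sigma=1,2$,*

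$$\max_z s_\sigma(\kappa,z)\ge-\eta\ \text{ for all }\kappa\in[0,K],\qquad \max_\kappa s_\sigma(\kappa,z)\ge-\eta\ \text{ for all }z\in[0,\Theta].\tag{3.5}$$

*Then $x(\kappa_L)-x(\kappa_0)\ge1-O(1/q)$.*

## 4 Spectral Analysis of the Hard Networks

### 4.1 Construction

Let $r=\lceil100/\varepsilon\rceil$ and put

$$N=q^{r-55},\quad N'=q^{r-39},\quad U=NN',\quad b=2q^{r-94},\quad W=12q^{r-32},\quad \nu=q^r+W,\quad t=q^{r-96}.$$

The networks have $n=2\nu+1$ vertices, which is polynomial in the size of $\Phi$. We will use

$$n^{1-\varepsilon}\le t,\qquad bq^r=2U,\qquad t\nu=\Theta(Uq^{-2}),\qquad Wb=O(t\nu),\qquad W^3=O(t\nu^2),\tag{4.6}$$

where $\Theta(\cdot)$ with an argument denotes order of growth.

THEOREM 2. *Gale–Ryser Theorem [7, 11]. Two lists of nonnegative integers with equal sums, called rows and columns, are the degrees of a simple bipartite graph if and only if, for each $j$, the $j$ largest columns sum to at most $\sum_{\text{rows }y}\min(y,j)$. Such a graph can be found in polynomial time.*

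**From profiles to degrees.** An admissible profile describes two lists.

- For $1\le i\le L$, the number of *rows* of value $N\kappa_i$ is $N'$ times the drop of $F'$ at $\kappa_i$. Here $F$ is extended as a constant beyond $K$.
- For $0\le j\le L$, the number of *columns* of value $N'(\Theta-z_j)$ is $N$ times the increase of $C'$ at $z_j$. Here $C'=0$ before $0$.

Writing $y_v$ for the values and $\beta=F(0)$, this means that

$$F(\kappa)=\beta+\frac1U\sum_{\text{rows}}\min(y_v,N\kappa),\qquad C(z)=\frac1U\sum_{\text{columns}}\big(y_v-N'(\Theta-z)\big)_+.\tag{4.7}$$

Take the splittings of Lemma 3.2, for which $\beta_1=1+\xi$ and $\beta_2=1-\xi$. Consider first $s_1$ at $\xi=-1$ and $s_2$ at $\xi=1$. Each has $\beta=0$. By (3.2) its multiplicities are integers, since $h$ and $M$ divide $N$ and $N'$. Its two lists have equal sums.

For $j=N\kappa\le NK$, choose $z$ with $s(\kappa,z)\ge0$. The $j$ largest columns sum to at most $U(C(z)+\kappa(\Theta-z))\le UF(\kappa)$. For larger $j$ the Gale–Ryser inequality is trivial. So the two profiles give bipartite graphs $B_1$ and $B_2$.

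**Varying $\xi$.** Let $\xi$ be $-1$, or a multiple of $M/N$ in $[-\frac34,\frac34]$. Changing $\xi$ affects only $\beta_\sigma$ and the slope of $C_\sigma$ on $[z_0,z_1]$. So the lists of $s_\sigma$ at $\xi$ arise from those of $B_\sigma$ by raising $c_\sigma=\beta_\sigma N/M$ columns from value $N'(\Theta-M)$ to value $N'\Theta$. Either $c_\sigma=0$ or $c_\sigma\ge b$.

The extra edges go to a set $Y$ of $q^r$ new vertices, divided into $c_1+c_2=2N/M$ groups of size $N'M/b$. Add $c_\sigma$ of these groups to $B_\sigma$. Join the $i$th group completely to the raised columns $i,\dots,i+b-1$, numbered modulo $c_\sigma$. Each raised column gains $N'M$ edges, and each vertex of $Y$ has degree $y_v=b$.

Since $K+1,\Theta+1\le3qM$, the two graphs together have at most $W$ rows and columns, each of value at most $W$. At most $6q^{r-48}$ of them are columns. We pad each graph to $\nu$ vertices with isolated vertices. These form a set $Z$, on which $y_v=0$.

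**The network.** Take the complements of the two padded graphs, form their disjoint union, and add an *apex* adjacent to every vertex. Call the result $H(\rho,\xi)$, and call the two parts its *sides* $V_1,V_2$. Every vertex other than the apex has degree $\nu-y_v$.

The combined lists of rows and columns depend only on $s_1+s_2$, which is fixed. We can therefore place all the graphs $H(\rho,\xi)$ on one vertex set, so that each vertex keeps its type and its value $y_v$. They are then rewirings of one another. Our input network is

$$G=H(1,-1).$$

It is connected, has density $1/2+o(1)$, and is computable in polynomial time. Its side $V_2$ consists of all of $Y$ and $W$ other vertices.

### 4.2 The Two Eigenvalues

Adding an apex raises $\mu_2$ by exactly $1$, so every $H(\rho,\xi)$ has $\mu_2=1$. For other rewirings we use the following theorem.

THEOREM 3. *Improved Cheeger Inequality [8]. Let $\hat\mu_1\le\hat\mu_2\le\cdots$ be the eigenvalues of the normalized Laplacian of a graph. For every $j\ge2$ there is a nonempty proper vertex set $S$ whose boundary has at most $O(j\hat\mu_2/\sqrt{\hat\mu_j})\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$ edges, where $\mathrm{vol}$ is the sum of degrees.*

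We write $y(S)=\sum_{v\in S}y_v$.

LEMMA 4.1. *Let $H$ be a rewiring of $G$ with $\mu_2(H)\le1+t$. The vertices other than the apex have a partition $V_1,V_2$ with $O(t\nu)$ crossing edges and $|V_\sigma|=\nu+O(b)$. For any such partition, labeled so that $y(V_2)\le y(V_1)$,*

$$\lambda_1(H)=\nu-1-y(V_2)/\nu+O(t).\tag{4.8}$$

PROOF. The apex is adjacent to every vertex of $H$. Deleting it leaves a graph $H_0$ with $\mu_2(H_0)\le t$ and degrees $d_v=\nu-1-y_v\ge\nu/2$. Hence $\hat\mu_2\le2t/\nu$. Also

$$\sum_i(1-\hat\mu_i)^2=\sum_v\sum_{u\sim v}\frac1{d_ud_v}\le4,$$

so $\hat\mu_{17}\ge1/2$. Theorem 3 gives a partition with $O(t\min_\sigma|V_\sigma|)$ crossing edges. Each side has a vertex with $O(t)$ crossing edges, so each side has at least $3\nu/4$ vertices.

Let the sizes be $\nu\pm\delta$. The smaller side contains at least $\nu/2$ vertices of $Y\cup Z$, and each of them has at least $\delta-b$ crossing edges. Thus $\delta\le b+O(t)=O(b)$.

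We turn to $\lambda_1$. In a graph on at most $n$ vertices with $\lambda_1\ge\nu/2$, a unit principal eigenvector has entries at most $\sqrt n/\lambda_1=O(\nu^{-1/2})$. By the Rayleigh principle,

$$\text{two such graphs that differ in $j$ edges have spectral radii within }O(j/\nu).\tag{4.9}$$

The apex changes $\lambda_1$ by at most $2\nu/\lambda_1(H_0)\le4$. By (4.9), the crossing edges change it by $O(t)$. It remains to estimate $\lambda_1$ on each side.

Let $\bar y_v$ be the number of non-neighbors of $v$ in its own side, and let $e_v$ be its number of crossing edges. Then

$$\bar y_v=y_v\pm\delta+e_v,\tag{4.10}$$

with the plus sign on the larger side. By (4.6), $\sum\bar y_v=O(W^2)$ and $\sum\bar y_v^2=O(W^3+\nu b^2+t\nu^2)=O(t\nu^2)$.

Fix a side. Let $\bar d$ be the average degree of the graph it induces, $\bar A$ the adjacency matrix of the complement of that graph, and $\mathbf e$ the constant unit vector. Then $\|\bar A\|=O(W)$ and $\|\bar A\mathbf e\|^2=O(t\nu)$. A unit vector with component $\mathbf w$ orthogonal to $\mathbf e$ has Rayleigh quotient at most

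$$\bar d(1-\|\mathbf w\|^2)+2\|\mathbf w\|\|\bar A\mathbf e\|+\|\bar A\|\|\mathbf w\|^2\le\bar d+\frac{\|\bar A\mathbf e\|^2}{\bar d-\|\bar A\|}=\bar d+O(t).$$

The vector $\mathbf e$ attains $\bar d$, and $\bar d=\nu-1-y(V_\sigma)/\nu+O(t)$. Equation 4.8 follows. ∎

In $H(\rho,\xi)$ we have $y(V_\sigma)=2UF_\sigma(K)$. The area between the two paths is at least $M^2$, so (3.3) gives $F_1(K)-F_2(K)\ge M^2-O(q)>0$. Define

$$\lambda(a)=\nu-1-\frac{2U}{\nu}\big(F_2^0(K)-a\big).$$

This linear function has slope at least $q^2t$, and Lemma 4.1 gives

$$\lambda_1(H(\rho,\xi))=\lambda(\rho+\xi)+O(t).\tag{4.11}$$

In particular $\lambda_1(G)=\lambda(0)+O(t)$.

## 5 Privacy Analysis

We now prove Results 1 and 2 with $c=1/(2r)$, so that every $O(1/q)$ term is at most $n^{-c}$. The instance for Result 1 is $G$. The instance for Result 2 is the degree sequence of $G$ with $\lambda^*=\lambda(-1/2)$.

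### 5.1 Satisfiable Formulas

Suppose that $\Phi$ is satisfiable. Consider the graphs $H(0,\xi)$ as $\xi$ runs through the multiples of $M/N$ in $[-\frac34,\frac34]$. We keep $B_1$, $B_2$ and the order of raising columns fixed.

One increment of $\xi$ changes each $c_\sigma$ by one, which alters $O(b)$ adjacencies between groups and columns. Up to isomorphism, consecutive graphs therefore differ in $O(N'M)$ edges. By (4.9) their spectral radii differ by $O(q^{-33})$.

Together with (4.11), this shows that any target $\lambda(a)+O(t)$ with $a\in\{0,-\frac12\}$ is met within $O(q^{-33})$, at some $\xi=a+O(q^{-2})$. The target $\lambda^*$ gives the Yes case of Result 2.

Now take the target $\lambda_1(G)$. The resulting graph has $\mu_2=1$, and each of its sides contains a fraction $\frac12+O(q^{-2})$ of $Y$ and of $Z$. Let $H$ be obtained by permuting $Y$ and $Z$ separately and uniformly at random. This changes neither the degrees nor the eigenvalues.

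Two vertices of $Y\cup Z$ are adjacent in $H$ exactly when they lie on the same side. This has probability $\frac12+O(q^{-2})$, and at most $W+1$ vertices lie outside $Y\cup Z$. Every outcome has $(\frac12+O(q^{-2}))\nu^2$ edges between $Y$ and $Z$, whereas $G$ has at most $W\nu$. Since $m=(1+O(q^{-2}))\nu^2$, the Yes case of Result 1 follows.

### 5.2 Unsatisfiable Formulas

LEMMA 5.1. *Let $\Phi$ be unsatisfiable and let $a\in\{0,-\frac12\}$. Suppose that a rewiring $H$ of $G$ has $\mu_2(H)\le1+t$ and $\lambda_1(H)=\lambda(a)+O(t)$. For the partition of Lemma 4.1, the fraction $\omega=|Y\cap V_2|/|Y|$ satisfies*

$$\omega\ge1-a-O(1/q).$$

PROOF. By (4.10) and (4.6),

$$\sum_{\text{rows and columns}}|\bar y_v-y_v|=O(t\nu),\qquad \sum_{v\in Y\cup Z}\bar y_v=2U+O(t\nu).\tag{5.12}$$

In the second sum, the terms $\pm\delta$ cancel up to $O(\delta(\delta+W))$.

Put $\beta_2=U^{-1}\sum_{v\in(Y\cup Z)\cap V_2}\bar y_v$ and $\beta_1=2-\beta_2$. Then $0\le\beta_2\le2+O(q^{-2})$. Define $F_\sigma$ and $C_\sigma$ by (4.7), using $\beta_\sigma$ and the rows and columns that lie in $V_\sigma$. This is a splitting, with

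$$x(\kappa_0)=1-\beta_2,\qquad x(\kappa_L)=F_2^0(K)-F_2(K).$$

We verify (3.5). Let $S$ be any set of columns in $V_\sigma$, and count their non-neighbors in $V_\sigma$. Columns contribute at most $(6q^{r-48})^2=O(t\nu)$ in total. Any other vertex $v$ contributes at most $\min(\bar y_v,|S|)$. By (5.12), for some $\eta=O(q^{-2})$,

$$y(S)\le U\big(F_\sigma(|S|/N)+\eta\big).\tag{5.13}$$

Given $z$, let $S$ consist of the columns of value greater than $N'(\Theta-z)$. Then (5.13) gives $s_\sigma(\kappa,z)\ge-\eta$ at $\kappa=\min(|S|/N,K)$.

Given $\kappa$, consider the sum of the $N\kappa$ largest column values, padding with zeros and interpolating linearly between integers. By (5.13) and the concavity of $F_\sigma$, it is at most $U(F_\sigma(\kappa)+\eta)$. It equals $U(C_\sigma(z)+\kappa(\Theta-z))$ when $N'(\Theta-z)$ is the $\lceil N\kappa\rceil$th largest value, with $z=0$ if $\kappa=0$. So (3.5) holds.

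Taking all columns in (5.13) gives $F_\sigma(K)-C_\sigma(\Theta)\ge-\eta$. These two differences sum to zero, so each is at most $\eta$ in absolute value. Adding the contributions of $Y$, the rows and the columns, we obtain

$$y(V_2)=U\big(2\omega-\beta_2+2F_2(K)+O(q^{-2})\big).$$

On the other hand, (4.8) and the assumption on $\lambda_1$ give $y(V_2)=2U(F_2^0(K)-a+O(q^{-2}))$. Hence

$$x(\kappa_L)=a+\omega-\beta_2/2+O(q^{-2}).$$

In particular $|x(\kappa_L)|\le3$. Lemma 3.3 now yields

$$1-O(1/q)\le x(\kappa_L)-x(\kappa_0)=a+\omega-(1-\beta_2/2)+O(q^{-2})\le a+\omega+O(q^{-2}).\qquad∎$$

For $a=-\frac12$ the lemma gives $\omega>1$, which is impossible. Since $t\ge n^{1-\varepsilon}$, this is the No case of Result 2.

If $\mathrm{err}(G,H)\le n^{1-\varepsilon}$, the lemma applies with $a=0$. Then all but $O(\nu/q)$ vertices of $V_2$ belong to $Y$. Likewise, all but $O(\nu/q)$ vertices of $V_1$ belong to the part of $Z$ on the first side of $G$. Both sets are cliques of $G$, and $H$ has only $O(t\nu)$ crossing edges. So $H$ has $O(\nu^2/q)$ false edges. This is the No case of Result 1, and both results are proved.

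### 5.3 Privacy vs. Tolerance

Let $\mathrm{OPT}_\gamma(G)$ be the largest $\varphi(G,H)$ over rewirings with $\mathrm{err}(G,H)\le\gamma$. The following algorithm combines the classical decomposition into alternating trails with the Weyl and Gershgorin bounds used in [16].

ALGORITHM 5.1. Partial Rewiring

Input: graph $G$, tolerance $\gamma$

1. Find a rewiring $H^*$ with the most false edges. This is a weighted factor problem, solvable in polynomial time [12].
2. Decompose the symmetric difference of $G$ and $H^*$ into closed trails that alternate between the two graphs and visit each vertex at most twice.
3. Exchange the edges of each trail independently with probability $\gamma/(16n)$.
4. Return the result if each vertex has at most $\gamma/2$ false edges. Otherwise return $G$.

RESULT 3. *(a) Fix $\varepsilon$ and $c$ as in Result 1. Unless NP = RP, no randomized polynomial time algorithm always returns a rewiring of error at most $n^{1-\varepsilon}$ and achieves $\mathbb E\varphi\ge3n^{-c}\,\mathrm{OPT}_1(G)$ on all connected graphs.*

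*(b) For $16\log_2n\le\gamma\le n$, Algorithm 5.1 always has error at most $\gamma$, and it achieves $\mathbb E\varphi\ge\frac{\gamma}{32n}\mathrm{OPT}_\infty(G)$.*

PROOF. (a) On a No instance of Result 1, such an algorithm never achieves $\varphi>n^{-c}$. On a Yes instance it does so with probability $\Omega(n^{-c})$. Repetition decides $\Phi$ with one-sided error.

(b) The symmetric difference decomposes into closed alternating trails because the degrees agree. If a trail visits a vertex three times, two of the visits are an even number of edges apart, and the trail can be split there. This justifies Row 2. Exchanging a trail preserves the degrees.

After Row 4, the perturbation of the adjacency matrix has absolute row sums at most $\gamma$. The perturbation of the Laplacian is its negative. So no eigenvalue of either matrix moves by more than $\gamma$.

Condition on one trail being exchanged. At any vertex, the other trails contribute independent numbers of false edges in $[0,2]$, with total mean at most $\gamma/16$. By the Chernoff bound, their sum exceeds $\gamma/2-2\ge3\gamma/8$ with probability at most $2^{-3\gamma/16}\le1/(2n)$. The test in Row 4 therefore succeeds with conditional probability at least $1/2$. Hence each false edge of $H^*$ is returned with probability at least $\gamma/(32n)$. ∎

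## 6 Conclusion and Future Work

We have shown that degree preserving randomization becomes intractable as soon as $\lambda_1$ and $\mu_2$ must be kept. A constant fraction of the best protection is efficiently attainable with error $\delta n$. Unless NP = RP, it is not attainable with error $n^{1-\varepsilon}$. The obstacle is computational, since it arises on networks that have an almost perfect randomization.

Three questions remain. First, our hard networks are dense, and we do not know what happens for sparse networks, or for typical networks from a random model. Second, our proof uses both eigenvalues. For $\mu_2$ alone, the exact generation problem includes deciding whether a degree sequence has a disconnected realization, the problem studied in [15], and our reduction does not settle its complexity. Third, the best approximation ratio at a given sublinear tolerance is open between the two bounds of Result 3.

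## References

[1] L. Baldesi, C. T. Butts, and A. Markopoulou. Spectral Graph Forge: graph generation targeting modularity. arXiv:1801.01715, 2018.

[2] M. de Berg and A. Khosravi. Optimal binary space partitions for segments in the plane. *International Journal of Computational Geometry and Applications*, 22(3), 2012.

[3] A. Borobia and R. Canogar. The real nonnegative inverse eigenvalue problem is NP-hard. *Linear Algebra and its Applications*, 522, 2017.

[4] M. Chrobak and C. Dürr. Reconstructing polyatomic structures from discrete X-rays: NP-completeness proof for three atoms. *Theoretical Computer Science*, 259, 2001.

[5] P. L. Erdős and I. Miklós. Not all simple looking degree sequence problems are easy. arXiv:1606.00730, 2016.

[6] C. Fan, J. Liu, P. Peng, H. Xu, and Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

[7] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.

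[8] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013. arXiv:1301.5584, Theorem 1.1.

[9] D. Mosk-Aoyama. Maximum algebraic connectivity augmentation is NP-hard. *Operations Research Letters*, 36(6), 2008.

[10] OpenAI. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math, 2026.

[11] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

[12] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[13] A. Shine and D. Kempe. Generative graph models based on Laplacian spectra? In *The World Wide Web Conference*, 2019.

[14] P. Van Mieghem et al. Decreasing the spectral radius of a graph by link removals. *Physical Review E*, 84(016101), 2011.

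[15] K. Wang. An efficient algorithm to test forcibly-connectedness of graphical degree sequences. arXiv:1803.00673, 2018.

[16] X. Ying and X. Wu. Randomizing social networks: a spectrum preserving approach. In *SIAM International Conference on Data Mining*, 2008.

[17] X. Ying and X. Wu. Graph generation with prescribed feature constraints. In *SIAM International Conference on Data Mining*, 2009.

## A Proof of the Lemmas

### A.1 Proof of Lemma 3.2

Let $x^0$ equal the value of a wire on each of its nodes. Put $x^0(z_j)=\rho$ for $j\ge L-k$. Put $x^0=0$ on all other nodes, except for the nodes $p^\pm$ of the gates.

**Gates.** Consider a pattern (3.1), and let $s$ be the profile of its path. By (3.4), the constraint of the gate says that $s(p,u)\ge0$ or $s(p,u')\ge0$. Both values are at least $-2T$. The mixed second difference of any profile over an $h\times h$ square equals $h^2$.

If $s(p,u)\ge0$, choose $x^0(p^\pm)$ so that $s(p^-,u)=s(p,u)=s(p^+,u)$. Then

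$$s(p^+,u')=s(p,u')+h^2\ge0.$$

So $s\ge0$ on the detour $(p^-,u),(p,u),(p^+,u),(p^+,u')$.

Otherwise, choose them so that $s(p^-,u')=s(p,u')=s(p^+,u')$. Then $s(p^-,u)=s(p,u)+h^2\ge0$, and we use the detour through $(p^-,u')$.

In both cases $x^0(p^\pm)$ is an integer within $h^2$ of $x^0(p)$, and it does not depend on $\xi$.

**Nonnegativity.** We have $|x^0|\le T+h^2=\Lambda/2$, so (3.4) is nonnegative on arcs of weight $\Lambda$. It is nonnegative on wires and on operations other than gates, because we started from a valuation. It equals $1+\xi$ on the initial run of $\Pi_1$ and $1-\xi$ at the first point of $\Pi_2$. It vanishes on the final run of $\Pi_1$ and at the last point of $\Pi_2$.

A profile is linear along each step. Thus each profile is nonnegative on its path, modified by the detours, and $F(K)=C(\Theta)$. Moreover $|s|\le2\Lambda$ on the original path, so each step has increment $|\Delta|\le4\Lambda$.

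**Concavity and convexity.** Along a straight run $s$ is constant, so the slope does not change at the positions inside the run. At any other interior position, the path makes one step with that coordinate fixed. Let $\ell$ be its length. Let the preceding and following steps have lengths $\ell',\ell''$ and increments $\Delta',\Delta''$. By (3.2), the drop of $F'$ or the increase of $C'$ at this position is

$$\ell+\Delta'/\ell'-\Delta''/\ell''.$$

We check in four cases that this is nonnegative.

- If the step is long, the expression is at least $M-8\Lambda$.
- If it is short and both neighboring steps are long, the expression is at least $h-8\Lambda/M$.
- If it is an outer step of (3.1), one neighboring step is long. The other is the middle step, whose increment has absolute value $|x(u)-x(u')|\le2T$. The expression is at least $h-1-4\Lambda/M$.
- If it is the middle step of (3.1), then $(\Delta',\Delta'')$ is $(0,h^2)$ or $(-h^2,0)$. The expression is $0$.

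**Monotonicity.** By (3.2), the last slope of each $F_\sigma$ is at least $M-4\Lambda/M>0$. The first slope of $C_1$ is at least $\kappa_k-4\Lambda/M>0$. The first slope of $C_2$ is $(1-\xi)/M\ge0$, because $s_2=0$ on the source arc $\kappa_0\to z_1$. Hence all four functions are nondecreasing. Finally, (3.2) bounds the first slope of $F_\sigma$ by $\Theta+1$ and the last slope of $C_\sigma$ by $K+1$. ∎

### A.2 Proof of Lemma 3.3

A profile is piecewise linear in each variable, so the maxima in (3.5) are attained at positions. We call such a position a *witness*.

**Step 1: $|x|=O(q^2)$ at every node.** Define the time of a node by $\tau(\kappa_i)=i$ and $\tau(z_j)=j+k/2$. Times are integers of size $O(q)$. We need two facts.

(i) If $\tau(z_j)\le\tau(\kappa_i)$, then $D_2(\kappa_i,z_j)\ge M$. Indeed, the enclosed region contains $[\kappa_j,\kappa_i]\times[z_j,z_{j+1}]$. The first factor contains three consecutive intervals, and hence a long one.

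(ii) If $\tau(\kappa_i)\le\tau(z_j)$, $j\ne0$ and $i\ne L$, then $D_1(\kappa_i,z_j)\ge M$. Here the region contains $[\kappa_i,\kappa_{\min(j+k-1,L)}]\times[z_{j-1},z_j]$. The first factor contains three consecutive intervals or the last interval.

Put $P=7q+1$, and let $p$ minimize $x+(P+1)\tau$. Take a witness $p'$ for $p$, using $s_1$ if $p$ is a row position and $s_2$ otherwise. Let $D$ be the corresponding area at this pair. By (3.3),

$$x(p')\le x(p)+P-D.$$

Minimality then gives $0\le D\le P+(P+1)(\tau(p')-\tau(p))$. Hence $\tau(p')\ge\tau(p)$ and $D=O(q^2)<M$. By (i), $p$ is a row position. By (ii), $p=\kappa_L$ or $p'=z_0$. In either case $x(p)\ge-P$. So $x\ge-O(q^2)$ at every node.

Next let $p$ maximize $x+(P+1)\tau$. Take a witness $p'$, using $s_2$ if $p$ is a row position and $s_1$ otherwise. Now $x(p')\ge x(p)-P+D$, and maximality gives $\tau(p')\le\tau(p)$ and $D<M$. By (i), $p$ is a column position. By (ii), $p=z_0$ or $p'=\kappa_L$. In either case $x(p)\le P+3$. So $x\le O(q^2)$ at every node.

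With (3.3), we conclude that for some $Q=O(q^2)$,

$$|s_\sigma+D_\sigma|\le Q\quad\text{everywhere}.\tag{A.14}$$

**Step 2: the constraints of the ladder nearly hold.** Consider a long step of $\Pi_\sigma$. Suppose that it is horizontal, at height $z$, the vertical case being the same. Take the point $\kappa^*$ of the step at distance $Q+2$ from one end. For every column position $z^*\ne z$ we have $D_\sigma(\kappa^*,z^*)\ge Q+2$, and so $s_\sigma(\kappa^*,z^*)\le-2$ by (A.14). The witness for $\kappa^*$ must therefore be $z$.

Along the step, $s_\sigma$ is linear with slope at most $2Q/M$ in absolute value. Its value at the chosen end is thus at least

$$-\eta-2Q(Q+2)/M=-O(q^{-2}).$$

Every point of $\Pi_\sigma$ is an end of a long step, except the two inner points of a pattern (3.1). By (3.4), every arc of a wire, copy or join satisfies $x(\text{head})\ge x(\text{tail})-O(q^{-2})$. A shift arc satisfies the same inequality with its shift added.

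For a gate, take a witness for its node $p$ in the profile of its path. The steps before and after (3.1) are long. A witness other than $u$ or $u'$ would therefore enclose area at least $hM$, contradicting (A.14). So

$$\max\{s_\sigma(p,u),s_\sigma(p,u')\}\ge-\eta.$$

By (3.4), this is the constraint of the gate up to $\eta$.

**Step 3: rounding.** We have obtained $O(q)$ inequalities, one for each gate and one for each other arc in the drawing. Each has the form $x(v)\ge x(u)+j-O(q^{-2})$ with $j\in\{-1,0,1\}$. We use the standard rounding of such inequalities by a common random shift. Choose $\zeta$ uniformly in $[0,1)$ and put $\hat x=\lfloor x+\zeta\rfloor$. Each exact inequality $\hat x(v)\ge\hat x(u)+j$ fails with probability $O(q^{-2})$. So all of them hold with probability $1-O(1/q)$.

In that event, give each wire the value of $\hat x$ at its first node. Since $\hat x$ is nondecreasing along wires, this is a valuation, and its rise is at most $\hat x(\kappa_L)-\hat x(\kappa_0)$. As $\Phi$ is unsatisfiable, Lemma 3.1 forces $\hat x(\kappa_L)>\hat x(\kappa_0)$. But this event has probability at most $\max\{0,x(\kappa_L)-x(\kappa_0)\}$. Therefore $x(\kappa_L)-x(\kappa_0)\ge1-O(1/q)$. ∎
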